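# ON THE INTEGER MINIMUM OF A CLASS OF NONDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

The sum of a quadratic function, not necessarily convex, and a sublinear function is minimized over the integer points of a rational polytope, to an accuracy given in binary. For a $p$ norm with fixed rational $p>1$, the problem is solved in polynomial time in every fixed dimension if $2\le p\le 3$, and is NP-hard in two variables otherwise. For the support function of a fixed smooth, positively curved convex body, computable in polynomial time, the same two cases occur. The first holds when all planar projections of the body have nonnegative affine curvature, and the second otherwise. For the Euclidean norm, exact solution and attainment of the infimum are also treated on unbounded polyhedra.

## 1. INTRODUCTION

By a theorem of Lenstra [16], a linear function can be minimized over the integer points of a polyhedron in polynomial time when the number of variables is fixed. Khachiyan and Porkolab [15] extend this to convex polynomials. Without convexity, the problem is polynomial in the plane for degrees two [8] and three [6], and NP-hard for degree four [3, 18]. The quadratic case has recently been settled in every fixed dimension; see Del Pia [4, Appendix G], who quotes a theorem of Wei.

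Here we take up the functions studied by Parida and Sen [22], written with affine terms as
$$F(x)=q(x)+h(Sx+s),\qquad q(x)=\tfrac12x^TDx+c^Tx .$$
The matrix $D$ is symmetric of order $n$, $S$ is $k\times n$, and $h:R^k\to R$ is sublinear. Following Mond [19] and Mond and Schechter [20], they single out three kinds of nondifferentiable term:

(a) the Euclidean norm, which gives $(x^TBx)^{1/2}$ for $B=S^TS$ and $s=0$;

(b) the norm $\|y\|_p$, $p>1$;

(c) the support function $\max\,(y^Tv\mid v\in C)$ of a compact convex set $C$.

We determine which of these terms can be added to a quadratic without losing polynomial solvability in fixed dimension. Over polytopes, with accuracy given in binary and assuming P $\ne$ NP, the answers are as follows.

* Let $C$ be fixed, smooth and positively curved, with a support function computable in polynomial time. Then (c) can be added if and only if every planar projection of $C$ has nonnegative affine curvature (Theorem 1).
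* For fixed rational $p>1$, (b) can be added if and only if $2\le p\le3$ (Theorem 2).
* One term (a) can be added, but two cannot (Corollaries 1 and 3).

For (a) with all variables integer, we also allow unbounded polyhedra. In fixed dimension we decide in polynomial time whether the infimum is finite and whether it is attained. In variable dimension the decision problem is in NP (Theorem 3). This extends the pure integer case of a theorem of Del Pia, Dey and Molinaro [5]. Attainment for mixed integer quadratic objectives is studied in [7].

Attainment does need to be tested. The function $-x_1x_2+\|x\|$ has the unattained infimum $0$ on the line $x_2=1$, for real or integer $x_1$. This example satisfies the hypotheses of Theorem 1 of [22], so that theorem is incorrect as stated. We do not use it.

Several of our tools are borrowed. The subdivision in Lemma 3 goes back to Hayes and Larman [14] and Cook *et al.* [2]. Lemma 4 follows the cutting scheme of Oertel, Wagner and Weismantel [21]. Inequality (4) is a lattice form of the weak quasi-convexity of Hardt, Ma and Recht [12]. The gradient bounds in Lemma 7 follow an idea of Lokshtanov [17]; see also [1]. We know the recent work on the quadratic case only through [4], and claim no priority for what our method gives when $F$ is a polynomial.

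## 2. MAIN RESULTS

Let $X=\{x\in R^n:Ax\le b\}$, with $A$ and $b$ integral, and let the other data be rational. A number, vector or linear system is called *small* if its binary length is bounded by a polynomial in the length of the input. Unmarked norms are Euclidean. Until Lemma 7, $X$ is bounded and we consider the problem

(IP): Given $X,q,S,s$ and a rational $\varepsilon>0$, find $x\in X\cap Z^n$ with $F(x)\le F^*+\varepsilon$, or report that $X\cap Z^n$ is empty.

Here $F^*$ is the minimum of $F$ on $X\cap Z^n$. The accuracy $\varepsilon$ is part of the input, so polynomial time means polynomial in $\log(1/\varepsilon)$ as well. The degree of the polynomial may depend on $n$.

A function is called *computable* if its value at a rational point can be found within $2^{-m}$ in time polynomial in $m$ and the length of the point. A function on an interval is *quasiconcave* if its upper level sets are intervals.

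Suppose that $h$ is $C^\infty$ near $y$. For $d\in R^k$, put
$$N(\tau)=h(y+\tau d),\qquad \nu_j=N^{(j)}(0)/j!,\qquad I(y,d)=\nu_2\nu_4-\nu_3^2 .$$

*Lemma 1*—(i) Replacing $d$ by $d+\mu y$ leaves $\nu_2$ and $I(y,d)$ unchanged, and replaces $\nu_3$ by $\nu_3-\mu\nu_2$.

(ii) Suppose that, for all $\tau$ in an interval, $h$ is $C^\infty$ near $y+\tau d$, $N''(\tau)>0$ and $I(y+\tau d,d)\le0$. Then $N''$ is quasiconcave on that interval.

PROOF : By homogeneity,
$$h(y+\tau(d+\mu y))=(1+\mu\tau)\,N\!\left(\frac{\tau}{1+\mu\tau}\right).$$
The coefficients of $\tau^2,\tau^3,\tau^4$ on the right are $\nu_2$, $\nu_3-\mu\nu_2$ and $\nu_4-2\mu\nu_3+\mu^2\nu_2$. This gives (i).

Differentiation gives
$$\big((N'')^{-1/3}\big)''=\tfrac19(N'')^{-7/3}\big(4N'''^{\,2}-3N''N''''\big)=-16\,(N'')^{-7/3}\,I(y+\tau d,d).\tag{1}$$
Under the hypotheses of (ii), $(N'')^{-1/3}$ is therefore convex, and so $N''$ is quasiconcave.

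*Lemma 2*—Let $\phi$ be $C^2$ on $[-1,3]$, with $\phi''$ quasiconcave. If $\phi(0)=0$ and $\phi(-1),\phi(1),\phi(3)\ge0$, then
$$\phi'(1)\ge\tfrac12\phi(1).$$

PROOF : Integration by parts evaluates three weighted averages of $\phi''$:
$$E_1=\int_{-1}^1(1-|\tau|)\,\phi''\,d\tau=\phi(-1)+\phi(1),$$
$$E_2=\int_0^1 2\tau\,\phi''\,d\tau=2\phi'(1)-2\phi(1),$$
$$E_3=\int_1^3\tfrac12(3-\tau)\,\phi''\,d\tau=\tfrac12\big(\phi(3)-\phi(1)\big)-\phi'(1).$$
Each weight has integral one. Assume that $\phi'(1)<\frac12\phi(1)$. Then $E_2<-\phi(1)<E_3$ and $E_1\ge-\phi(1)$. Choose $\gamma$ with $E_2<\gamma<\min(E_1,E_3)$.

The set $\{\phi''>\gamma\}$ is an interval meeting both $(-1,1)$ and $(1,3)$. Let $\tau_0<1$ be its left endpoint. If $\tau_0\le0$, then $E_2>\gamma$, which is false. So $0<\tau_0<1$.

Put $\kappa=2\tau_0/(1-\tau_0)$. The functions $\phi''-\gamma$ and $2\max(\tau,0)-\kappa(1-|\tau|)$ are both nonpositive on $[-1,\tau_0]$ and both nonnegative on $[\tau_0,1]$. Integrating their product over $[-1,1]$ gives
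$$E_2-\gamma\ge\kappa(E_1-\gamma)>0,$$
which is again false.

*Lemma 3*—For fixed $n$, one can construct in polynomial time polytopes $P_1,\dots,P_M\subset X$ which cover $X\cap Z^n$ and have the following property. If $x,z\in P_j$, then the segment
$$x+\tau(z-x),\qquad -1\le\tau\le3,\tag{2}$$
lies in $X$, and each coordinate of the affine map $S(\cdot)+s$ is either identically zero or nowhere zero on it.

PROOF : Let $\ell_1,\dots,\ell_r$ be the coordinates of $b-Ax$ and of $Sx+s$, multiplied by positive integers so as to have integer coefficients. Choose a small integer $U\ge2$ with $|\ell_i|\le U$ on $X$.

Put $\alpha_1=1$ and $\alpha_{j+1}=\lfloor4\alpha_j/3\rfloor+1$. The integers of $[-U,U]$ are covered by $\{0\}$ and $O(\log U)$ disjoint intervals $\pm[\alpha_j,\lfloor4\alpha_j/3\rfloor]$. Assign one of these sets $J_i$ to each $\ell_i$, using only nonnegative ones for the coordinates of $b-Ax$. The $P_j$ are the nonempty polytopes of the form
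$$\{x:\ell_i(x)\in J_i\text{ for all }i\}.$$
They lie in $X$ and cover $X\cap Z^n$.

Different polytopes lie in different regions of the arrangement of the hyperplanes $\ell_i=\pm(\alpha_j-\frac12)$. Hence there are $O((r\log U)^n)$ of them. The same bound holds when only $J_1,\dots,J_i$ have been assigned. They can therefore be listed by assigning the $J_i$ one at a time and discarding empty choices by linear programming.

Finally, if $\lambda,\lambda'\in[\alpha,4\alpha/3]$ with $\alpha>0$, then $2\lambda-\lambda'>0$ and $3\lambda'-2\lambda>0$. Thus every $\ell_i$ has constant sign, possibly zero, on the segment (2).

*Lemma 4*—Let $n$ be fixed and let $P\subset R^n$ be a rational polytope. Suppose that a rational vector $g(z)$ can be calculated in polynomial time for each $z\in P\cap Z^n$. Then one can find in polynomial time a set $Y\subset P\cap Z^n$ such that
$$\text{for every }x\in P\cap Z^n\text{ there is }z\in Y\text{ with }g(z)^T(z-x)\le0.\tag{3}$$

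PROOF : We use two known results for fixed dimension. The convex hull of the integer points of a rational polytope can be computed in polynomial time [2, 13]. Also, in polynomial time one can either find a lattice point in a rational polytope, or find a nonzero integral direction in which its width is bounded by a constant [16].

We maintain a linear system, initially that of $P$. Let $H$ be the convex hull of its integer solutions. If $H$ is empty, stop. If $H$ is a point, put it in $Y$ and stop. Otherwise let $e=\dim H$, work in the lattice of integer points of the affine hull of $H$, and compute the centroid $o$ of $H$. We distinguish two cases.

Case 1—An integer point $z$ is found in $\frac12(o+H)$. Put $z$ in $Y$. If $g(z)^Tx$ is constant on $H$, then $z$ satisfies (3) for all remaining points, and we stop. Otherwise append the inequality $g(z)^T(x-z)\le0$ to the system and repeat. The point $z$ satisfies (3) for every $x$ so removed.

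Write $z=\frac12(o+w)$ with $w\in H$. The subset $\frac12(H+w)$ of $H$ has centroid $z$. By Grünbaum's theorem [11], each side of a hyperplane through the centroid of a convex body contains at least one third of its volume. The new inequality therefore removes at least the fraction $2^{-e}/3$ of the volume of $H$.

An $e$-dimensional polytope with integer vertices has volume at least $1/e!$, and the logarithm of the initial volume is polynomially bounded. So, after polynomially many repetitions, we stop, or the dimension falls, or Case 2 occurs.

Case 2—A direction of bounded width is found for $\frac12(o+H)$. The width of $H$ in this direction is twice as large. The integer points of $H$ thus lie on a bounded number of parallel hyperplanes of its affine hull. Treat each hyperplane separately, appending its equation to the system.

The dimension falls at most $n$ times along any branch, and each branching has bounded size. All appended inequalities are small, and so the total time is polynomial.

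*Lemma 5*—Let $h$ be differentiable off the origin, with $h$ and $\nabla h$ computable. Suppose that $N(\tau)=h(y+\tau d)$ is $C^2$ on $[-1,3]$, with $N''$ quasiconcave, whenever each coordinate of $y+\tau d$ is identically zero or nowhere zero on that interval. Then (IP) is solvable in polynomial time for every fixed $n$.

PROOF : Let $x^*$ be a minimal point of $F$ on $X\cap Z^n$, and let $P_j$ be a polytope of Lemma 3 containing it. For $z\in X\cap Z^n$, put
$$G(z)=\nabla q(z)+S^T\nabla h(Sz+s),$$
omitting the second term if $Sz+s=0$.

Let $z\in P_j\cap Z^n$, and put $\phi(\tau)=F(x^*+\tau(z-x^*))-F^*$. For $\tau=-1,1,3$, the point $x^*+\tau(z-x^*)$ is integral and lies in $X$, so $\phi(\tau)\ge0$. The function $\phi''$ differs from a function $N''$ of the stated kind by a constant, so it is quasiconcave.

Moreover, $\phi'(1)=G(z)^T(z-x^*)$. This is also true when $Sz+s=0$, because the term $h$ then vanishes on the whole segment. Lemma 2 gives
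$$F(z)-F^*\le2\,G(z)^T(z-x^*)\qquad\text{for all }z\in P_j\cap Z^n.\tag{4}$$

Let $\Delta$ be a small positive upper bound for the diameter of $X$. Apply Lemma 4 to every polytope of Lemma 3, with a rational vector $g(z)$ satisfying $\|g(z)-G(z)\|\le\varepsilon/(4\Delta)$. By (3) and (4), one of the points listed for $P_j$ has $F(z)\le F^*+\varepsilon/2$.

Evaluate $F$ within $\varepsilon/4$ at all listed points and return the best. No point is listed only if $X\cap Z^n$ is empty.

*Lemma 6*—Let $h$ be a fixed computable sublinear function on $R^k$. If $h$ is $C^\infty$ near $y$ and $I(y,d)>0$ for some $d$, then (IP) is NP-hard for $n=2$.

PROOF : By continuity we may take $y$ and $d$ rational. Then $\nu_0,\dots,\nu_4$ can be found to $m$ binary places in time polynomial in $m$, by difference quotients. Convexity and $I(y,d)>0$ give $\nu_2>0$.

Replace $d$ by $d+(\nu_3/\nu_2)y$. By Lemma 1 we now have $\nu_3=0$ and $\nu_4>0$. The new $d$ and the new coefficients can still be approximated in polynomial time.

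Let $|u|\le\eta$, $|v|\le\eta^2$ and $w=2\nu_4v/\nu_2$. As $\eta\to0$,
$$\begin{aligned}h((1+w)y+ud)&=(1+w)\,N\!\left(\frac u{1+w}\right)\\&=\nu_0(1+w)+\nu_1u+\nu_2u^2+\nu_4(u^4-2u^2v)+O(\eta^5).\end{aligned}$$
Add the quadratic $\nu_4v^2-\nu_0(1+w)-\nu_1u-\nu_2u^2$, whose constant term does not affect (IP). This gives a function of our class with
$$F=\nu_4(u^2-v)^2+O(\eta^5).\tag{5}$$

Manders and Adleman [18] proved the following problem NP-complete: given positive integers $\alpha,\beta,\gamma$, is there an integer $0<x_1<\gamma$ with $x_1^2\equiv\alpha\pmod\beta$? For such an instance, take
$$X=\{x:1\le x_1\le\gamma-1,\ \ 0\le\alpha+\beta x_2\le\gamma^2\},$$
$$u=\delta x_1,\qquad v=\delta^2(\alpha+\beta x_2),\qquad\eta=\delta\gamma .$$
Let $\delta=1/(K\gamma^5)$, where the integer $K$ depends only on $h,y,d$. For $K$ large, the error in (5) is at most $\lambda/10$, where $\lambda=\nu_4\delta^4$.

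Now round the coefficients of $F$ to rationals, changing $F$ by at most $\lambda/10$ on $X$. Polynomially many digits suffice, since $h$ is Lipschitz. We obtain
$$\big|F(x)-\lambda(x_1^2-\alpha-\beta x_2)^2\big|\le\lambda/5\qquad\text{on }X.$$
Choose a rational $\varepsilon$ between $\lambda/4$ and $\lambda/2$. If the congruence has a solution in the required range, then $F^*\le\lambda/5$. Every integer point of $X$ that does not solve it has $F\ge4\lambda/5$. Hence any answer to (IP) decides the instance.

We now turn to form (c). Call a convex body $C\subset R^k$, $k\ge2$, *smooth and positively curved* if its support function is $C^\infty$ off the origin and has a Hessian of rank $k-1$ there. A *planar projection* of $C$ is its image under a linear map of $R^k$ onto $R^2$.

Let $\rho(\theta)$ be the radius of curvature of such a projection, as a function of the normal angle, and put $\omega=\rho^{-1/3}$. The *affine curvature* of its boundary is $(\omega+\omega'')/\rho$. It is positive, zero or negative according as the osculating conic is an ellipse, a parabola or a hyperbola. Convexity conditions of this kind are classical in affine differential geometry [23, Section 10.5].

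*Theorem 1*—Let $h$ be the support function of a fixed smooth and positively curved body $C$, and let $h$ be computable. If every planar projection of $C$ has nonnegative affine curvature everywhere, then (IP) is solvable in polynomial time for every fixed $n$. Otherwise (IP) is NP-hard for $n=2$.

PROOF : Let $y,d$ be linearly independent. The projection $\{(y^Tv,d^Tv):v\in C\}$ has support function $(\alpha,\beta)\mapsto h(\alpha y+\beta d)$.

For any smooth function $f$ of the angle and $\tau=\tan\theta$, we have
$$\frac{d^2}{d\tau^2}\,\frac{f(\theta)}{\cos\theta}=(f+f'')\cos^3\theta .$$
Applied to the support function, this gives $N''=\rho\cos^3\theta>0$, and so $(N'')^{-1/3}=\omega/\cos\theta$. Applied to $\omega$, and compared with (1), it shows that the affine curvature has the sign of $-I(y+\tau d,d)$. The curvature condition is therefore equivalent to
$$I(y,d)\le0\qquad\text{for all linearly independent }y,d.\tag{6}$$

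If (6) fails, Lemma 6 applies. Suppose that (6) holds. The gradient of $h$ is computable by difference quotients, after the argument is scaled to have maximum norm one.

Consider a segment $y+\tau d$ as in Lemma 5. It is either identically zero or avoids the origin. If $y,d$ are dependent, then $N$ is affine on $[-1,3]$. If they are independent, then $N''$ is quasiconcave by Lemma 1(ii). Lemma 5 completes the proof.

For the unit ball and orthonormal $y,d$, we have $I(y,d)=-1/16$. By Lemma 1(i) and homogeneity, it suffices to check (6) on orthonormal pairs. Hence (6) holds whenever $h$ is sufficiently close to the Euclidean norm in $C^4$ on the unit sphere.

*Theorem 2*—Fix a rational $p>1$, let $h=\|\cdot\|_p$, and let the number $k$ of rows of $S$ be part of the input. If $2\le p\le3$, then (IP) is solvable in polynomial time for every fixed $n$. Otherwise (IP) is NP-hard for $n=2$, even with $k$ equal to a constant depending on $p$.

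PROOF : The norm and its gradient are computable, uniformly in $k$. Let $y$ have no zero coordinate, and put
$$w_i=|y_i|^p/\|y\|_p^p,\qquad m_j=\sum_iw_i\,(d_i/y_i)^j .$$
By Lemma 1(i), we may assume $m_1=0$ when calculating $\nu_2$ and $I$. Then
$$N(\tau)=\|y\|_p\left(1+\binom p2m_2\tau^2+\binom p3m_3\tau^3+\binom p4m_4\tau^4+\cdots\right)^{1/p},$$
and so
$$\nu_2=\frac{p-1}2\,m_2\,\|y\|_p,\qquad\nu_4=\frac{p-1}{24}\Big[(p-2)(p-3)\,m_4-3(p-1)^2m_2^2\Big]\|y\|_p.\tag{7}$$

Let $2\le p\le3$. Then $\nu_4\le0$, and hence $I(y,d)\le0$. Also $\nu_2>0$ unless $d$ is a multiple of $y$. On a segment as in Lemma 5, delete the coordinates that vanish identically. Either $N$ is affine, or Lemma 1(ii) shows that $N''$ is quasiconcave. Thus Lemma 5 applies.

For the remaining $p$ we have $(p-2)(p-3)>0$. Take $y=(1,\dots,1)$ and $d=(1,-1,0,\dots,0)$, so that $m_1=m_3=0$ and $m_2=m_4=2/k$. Then $\nu_3=0$. By (7), $\nu_4>0$ as soon as
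$$k>\frac{6(p-1)^2}{(p-2)(p-3)}.$$
Thus Lemma 6 applies.

For the two integer exponents, the approximation can be removed.

*Corollary 1*—For $p=2$ or $3$ and fixed $n$, an exact minimal point of $F$ on $X\cap Z^n$ can be found in polynomial time. This includes $F(x)=q(x)+(x^TBx)^{1/2}$ with $B$ rational and positive semidefinite.

PROOF : Take the difference of two values of $F$ on $X\cap Z^n$, and multiply it by a small common denominator of the data. The result is an algebraic integer of degree at most nine, whose conjugates are bounded by a small integer. If it is nonzero, the product of its conjugates has modulus at least one. So distinct values differ by more than a positive rational $\varepsilon$ of polynomial length, and we apply Theorem 2 with this $\varepsilon$.

For the last assertion, diagonalize $B$ by a rational congruence. A positive rational $m/m'=mm'/m'^2$ is a sum of polynomially many rational squares, as the base four expansion of $mm'$ shows. This gives a small rational $S$ with $B=S^TS$.

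*Corollary 2*—The polynomial time assertions of Theorems 1 and 2 remain true when only some of the $n$ variables are required to be integers.

PROOF : Let $Q$ be the product of the absolute values of the nonzero minors of $A$. It is small because $n$ is fixed. Once the integer variables are fixed, the remaining polytope has its vertices in $Q^{-1}Z^n$.

A point of this polytope is a convex combination of at most $n+1$ vertices. Rounding the weights to multiples of $1/K$ gives a feasible point of $(KQ)^{-1}Z^n$ within distance $n\Delta/K$, where $\Delta$ bounds the diameter of $X$. Since $F$ has a small Lipschitz constant on $X$, a small $K$ makes the loss at most $\varepsilon/2$. Rescale the continuous variables by $KQ$ and solve the resulting integer problem with accuracy $\varepsilon/2$.

*Corollary 3*—For $n=2$, (IP) is NP-hard when $F$ is a quadratic plus two Euclidean norms of affine maps. It is also NP-hard when $F$ is a cubic polynomial plus one such norm.

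PROOF : For $h(r,u)=\|(r+u,u)\|+\|(r-u,u)\|$, we have
$$h(1,\tau)=2+\tau^2+\tfrac34\tau^4+\cdots,$$
and Lemma 6 applies.

For the Euclidean norm with $y=(1,0)$ and $d=(1,1)$, we have $\nu_2=\frac12$ and $\nu_4=\frac38$. In the proof of Lemma 6, leave $d$ unchanged and subtract the cubic term $\nu_3u^3$ instead. This again gives (5).

On the other hand, a cubic polynomial alone has an affine second derivative along every line. The proof of Lemma 5 therefore also minimizes it over $X\cap Z^n$ in polynomial time for fixed $n$.

From now on $X$ may be unbounded, and $F(x)=q(x)+\|Sx+s\|$. The polynomials implicit in the word "small" do not depend on $n$.

We use the standard bounds of [24, Chapters 10 and 17]. A polyhedron with a small description has small generators. A feasible linear system with small data has a small solution, in rationals or in integers as required. An integer linear program with small data and finite value has a small optimal solution.

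*Lemma 7*—Suppose that $X\cap Z^n$ is nonempty, and let $F^*$ be the infimum of $F$ on it. Then exactly one of the following holds.

(i) There are small $x\in X\cap Z^n$ and $t\in Z^n$, with $At\le0$, such that $F(x+\lambda t)\le F(x)-\lambda$ for all $\lambda\ge0$.

(ii) $F^*$ is attained at a small point.

(iii) $F^*$ is a small rational and is not attained. There are small $x\in X\cap Z^n$ and $t\in Z^n$, with $At\le0$, such that $F(x+\lambda t)\le F^*+1/\lambda$ for all $\lambda\ge1$.

PROOF : Suppose first that $t^TDt<0$ for some $t$ with $At\le0$. Vavasis [25] proves that a feasible rational system of linear inequalities and one quadratic inequality has a small solution. So $t$ may be taken small and integral. Starting from a small feasible integer point and adding a suitable multiple of $t$, we get a small $x$ with $\nabla q(x)^Tt+\|St\|\le-1$. This gives (i).

We may thus assume that $t^TDt\ge0$ whenever $At\le0$. Writing $X$ as a polytope plus its recession cone, we obtain $q(x)\ge-L_0(1+\|x\|)$ on $X$, with $L_0$ small. Fix a small integer $L>L_0+\|S\|$.

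Given $x^0\in X\cap Z^n$, let $x$ minimize the coercive function $q(x)+L\|x-x^0\|$ on $X\cap Z^n$. Then $F(x)\le F(x^0)$, and
$$q(x+z)\ge q(x)-L\|z\|\qquad\text{whenever }x+z\in X\cap Z^n.\tag{8}$$

For each set $J$ of rows of $A$, choose small integer vectors forming a basis of the null space of $A_J$. Let $U$ be a small integer exceeding every coordinate of $\pm Az$ for all these vectors $z$. Now take $J=\{i:(b-Ax)_i<U\}$, and let $z_1,\dots,z_e$ be the corresponding basis. The points $x\pm z_j$ lie in $X$, so (8) gives
$$|z_j^T\nabla q(x)|\le L\|z_j\|+\tfrac12|z_j^TDz_j| .$$
Consequently the polyhedron
$$P=\{x'\in X:A_Jx'=A_Jx,\ \ z_j^TDx'=z_j^TDx\text{ for all }j\}$$
has a small description.

A difference $v$ of two points of $P$ lies in the span of the $z_j$ and satisfies $z_j^TDv=0$ for all $j$. Hence $v^TDv=0$. Expanding $q$ about a small point of $P$, we get $q(x')=a^Tx'+a_0$ on $P$, with $a$ and $a_0$ small.

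Only finitely many polyhedra $P$ arise, and every integer point of $X$ is matched by an integer point of one of them with no larger value. So $F^*$ is the least of the infima over these polyhedra, and it is attained if and only if it is attained on one of them. It suffices to prove the lemma for a single $P$.

Let $K$ be the recession cone of $P$, and consider the convex quadratic program
$$\min\ \big(a^Tt+\tfrac12\|St\|^2\ \big|\ t\in K\big).$$
By [9, 10], either it has a minimal point, or some $t\in K$ has $St=0$ and $a^Tt\le-1$. The second possibility gives (i). In the first, fixing the active constraints in the optimality conditions gives a linear system, so there is a small minimal point $t$. With $u=St$, these conditions read
$$(a+S^Tu)^Tt'\ge0\ \text{ for all }t'\in K,\qquad a^Tt=-\|u\|^2 .$$
Write $y=Sx+s$ and
$$F(x)=\ell(x)+\big(\|y\|-u^Ty\big),\qquad\ell(x)=a^Tx+a_0+u^Ty.\tag{9}$$
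The affine function $\ell$ is bounded below on $P$ by a small number. We distinguish three cases.

Case 1—$\|u\|>1$. Then $a^Tt+\|St\|=\|u\|-\|u\|^2<0$. Since $\|u\|^2$ is a small rational, a small integral multiple of $t$ gives (i).

Case 2—$\|u\|<1$. The bracket in (9) is at least $(1-\|u\|)\|y\|$. At integer points no worse than a fixed small feasible one, $\ell$ and $y$ are therefore bounded by small numbers, and they have a small common denominator. The minimum is thus attained, with small values of $\ell$ and $y$. Prescribing these values gives an integer linear system with a small solution. This is (ii).

Case 3—$\|u\|=1$. Let $x$ be a small minimal point of $\ell$ on $P\cap Z^n$. Along $x+\lambda t$, the function $\ell$ is constant and $y$ is replaced by $y+\lambda u$. For $\lambda>\|y\|$,
$$0\le\|y+\lambda u\|-u^T(y+\lambda u)\le\frac{\|y\|^2}{\lambda-\|y\|}.$$
Hence the infimum is $\ell(x)$. It is attained if and only if some integer point $x'$ of $P$ has $\ell(x')=\ell(x)$ and $Sx'+s$ equal to a nonnegative multiple of $u$. These are linear conditions, so they give (ii) when feasible. Otherwise a small integral multiple of $t$ gives (iii).

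*Theorem 3*—Let $F(x)=q(x)+\|Sx+s\|$ and let $X$ be any rational polyhedron.

(i) With $n$ part of the input, deciding whether $F(x)\le\gamma$ for some $x\in X\cap Z^n$, where $\gamma$ is rational, is in NP.

(ii) For fixed $n$, one can decide in polynomial time whether $X\cap Z^n$ is empty, $F$ is unbounded below on it, the infimum is attained, or the infimum is finite and not attained. In the third case one obtains a minimal point, and in the fourth the infimum.

PROOF : If some feasible point has $F\le\gamma$, Lemma 7 supplies a small one. It is either the minimal point or a point $x+\lambda t$ with $\lambda$ a small integer. In case (iii) of that lemma, we use the fact that $\gamma-F^*$ is a small positive rational. The point is checked by verifying $q(x)\le\gamma$ and $\|Sx+s\|^2\le(\gamma-q(x))^2$. This proves (i).

For (ii), first test emptiness by [16]. As in [22], we then compare truncated problems. Let $f(\alpha)$ be the minimum of $F$ over the integer points of $X$ with $\|x\|_\infty\le\alpha$. By Corollary 1, it can be found exactly for small $\alpha$.

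Choose a small integer $\alpha$ which bounds $\|x\|_\infty$, $\|t\|_\infty$ and $|F(x)|$ in Lemma 7. Let it also bound $|F^*|$ when this is finite, and the denominator of $F^*$ in case (iii).

As in Corollary 1, there is a rational $0<\delta<1/(4\alpha^2)$ of polynomial length with the following property. Any fraction of modulus and denominator at most $\alpha$ either equals $f(\alpha)$ or differs from it by more than $\delta$.

Take a small integer $\lambda>\max(2\alpha,1/\delta)$ and put $\beta=(1+\lambda)\alpha$. The three cases of Lemma 7 give, respectively,
$$f(\beta)<-\alpha,\qquad -\alpha\le f(\beta)=f(\alpha),\qquad -\alpha\le F^*<f(\beta)<F^*+\delta<f(\alpha).$$
The two values $f(\alpha)$ and $f(\beta)$ thus distinguish the cases. In the second, the point giving $f(\alpha)$ is a minimal point on $X\cap Z^n$. In the third, $F^*$ is the only fraction with denominator at most $\alpha$ within $\delta$ of $f(\beta)$, and it is found by continued fractions. This completes the proof.

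## REFERENCES

1. C. Ari and R. Hildebrand, Curvature batching for integer and mixed-integer quadratic programming, arXiv:2604.04851 (2026).
2. W. Cook, M. Hartmann, R. Kannan and C. McDiarmid, *Combinatorica* **12** (1992), 27–37.
3. J. A. De Loera, R. Hemmecke, M. Köppe and R. Weismantel, *Math. Oper. Res.* **31** (2006), 147–53.
4. A. Del Pia, Two-stage mixed-integer quadratic programming in polynomial time, arXiv:2611.14837 (2026).
5. A. Del Pia, S. S. Dey and M. Molinaro, *Math. Programming* **162** (2017), 225–40.
6. A. Del Pia, R. Hildebrand, R. Weismantel and K. Zemmer, *Math. Oper. Res.* **41** (2016), 511–30.
7. A. Del Pia and B. Sommerfeld, Frank–Wolfe theorems for mixed integer quadratic optimization, arXiv:2611.15055 (2026).
8. A. Del Pia and R. Weismantel, *Proc. 25th ACM–SIAM Symposium on Discrete Algorithms* (2014), 840–46.
9. B. C. Eaves, *Management Sci.* **17** (1971), 698–711.
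10. M. Frank and P. Wolfe, *Naval Res. Logist. Quart.* **3** (1956), 95–110.
11. B. Grünbaum, *Pacific J. Math.* **10** (1960), 1257–61.
12. M. Hardt, T. Ma and B. Recht, *J. Mach. Learn. Res.* **19** (2018), paper 29.
13. M. Hartmann, *Cutting Planes and the Complexity of the Integer Hull*, Ph.D. thesis, Cornell University, 1989.
14. A. C. Hayes and D. G. Larman, *Discrete Appl. Math.* **6** (1983), 135–38.
15. L. Khachiyan and L. Porkolab, *Discrete Comput. Geom.* **23** (2000), 207–24.
16. H. W. Lenstra, Jr., *Math. Oper. Res.* **8** (1983), 538–48.
17. D. Lokshtanov, Parameterized integer quadratic programming: variables and coefficients, arXiv:1511.00310 (2015).
18. K. L. Manders and L. Adleman, *J. Comput. System Sci.* **16** (1978), 168–84.
19. B. Mond, *J. Math. Anal. Appl.* **46** (1974), 169–74.
20. B. Mond and M. Schechter, *J. Austral. Math. Soc.* **B19** (1976), 333–42.
21. T. Oertel, C. Wagner and R. Weismantel, *Oper. Res. Lett.* **42** (2014), 424–28.
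22. J. Parida and A. Sen, *Indian J. pure appl. Math.* **16** (1985), 1439–45.
23. R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.
24. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.
25. S. A. Vavasis, *Inform. Process. Lett.* **36** (1990), 73–77.
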